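# Which initializations escape small subspaces?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smart initialization is often regarded as the way to avoid barren plateaus without confining a quantum circuit to a small subspace. We show that whether it can do so is governed by an algebraic property of the individual gates. Call a gate closed if its generators are combinations of the identity and of products of two centered generators. General single-qubit gates are closed away from gimbal lock. For any $n$-qubit circuit of closed gates with independently initialized angles, all loss functions lie within root-mean-square error $\epsilon$ of one space of dimension $n^{O(\log(1/\epsilon))}$. The bound is uniform in the width of the initialization, the depth, the fixed gates and the input state. It yields a classical surrogate, learnable in polynomial time at constant error. For gates that violate the condition, such as rotations about only two axes, the worst-case dimension at width $\sigma$ is instead $n^{\Theta(\sigma^{-2}\log(1/\epsilon))}$. The main tool is a hypercontractive inequality that bounds a higher moment of the loss by the first moment of the circuit.

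## I. Introduction

Barren plateaus [2] arise because a loss function compares two operators in an exponentially large space. Most provable remedies confine the relevant operators to a small subspace, and Cerezo *et al.* [3] argued, case by case, that this subspace then permits classical simulation. They named smart initialization as a possible exception.

Kulshrestha *et al.* [1] develop this second route. They construct exponentially many inequivalent initializations without barren plateaus, building on the Gaussian scheme of Ref. [4] (see also Ref. [5]). In their picture, an initialization selects a trainable pocket but need not shrink the accessible space. They nevertheless suspect that the curse of dimensionality admits no free lunch. This raises the question of how large the space seen from one pocket can be.

Earlier work treats the two extremes of the initialization width. With $m$ parameters, patches of radius $O(1/\sqrt m)$ have Taylor surrogates [6], which can be put in tensor-train form [7]. At full width, locally scrambling circuits can be simulated by truncating to low-weight Pauli operators [8], and Clifford circuits with uniformly random rotations can be learned under a gradient bound [9]. There is also an $n^{O(\log(1/\epsilon))}$ learner for channels acting on random product inputs [10]. The width $1/\sqrt L$ used in Refs. [1, 4] for $L$ layers lies between the extremes. It exceeds the Taylor radius by a factor of order $\sqrt n$, and it is far too small to scramble.

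Here we bound the dimension $D_\epsilon$ needed to approximate all losses at every width. Its worst-case value obeys a dichotomy:

$$
D_\epsilon=\begin{cases}n^{\Theta(\log(1/\epsilon))}&\text{for closed gates, however small the width }\sigma,\\ n^{\Theta(\sigma^{-2}\log(1/\epsilon))}&\text{for open gates.}\end{cases}
$$

With closed gates, every one of the exponentially many pockets has its own small subspace, and the two routes merge. With open gates, narrowing the initialization can produce a stretched-exponential dimension. For single-qubit gates, the distinction is whether the random rotation explores three axes or fewer.

Section II defines the setting and the two kinds of gates. Section III presents the results, and Section IV discusses their scope. Proofs are in the appendices.

## II. Framework

### A. Circuits and initializations

We consider $n\ge2$ qubits and circuits

$$
U(\boldsymbol\theta)=u_M(\theta_M)V_M\cdots u_1(\theta_1)V_1 .
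$$

The $V_l$ are arbitrary fixed unitaries. Each *block* $u_l$ is a product of at most $k$ Pauli rotations $e^{-i\theta_{l,a}P_{l,a}/2}$, each with its own angle. For any input state $\rho$ and Hermitian $O$, the loss is

$$
\mathcal L_O(\boldsymbol\theta)=\operatorname{Tr}[U(\boldsymbol\theta)\rho U^\dagger(\boldsymbol\theta)O].
$$

An initialization $P_\gamma$ draws the angles independently as

$$
\theta_{l,a}=\theta^*_{l,a}+\sigma_l\,\xi_{l,a},\qquad 0<\sigma_l\le1,
$$

with centers $\theta^*_{l,a}$ and widths $\sigma_l$. We assume, for a constant $A\ge1$, that each $\xi$ has density at least $1/A$ on $[-1/A,1/A]$ and satisfies $\mathbb E\xi^8\le A$. This includes the shifted Gaussians, uniform windows and sinusoidal families of Ref. [1].

Unless stated otherwise, the constants $c,C>0$ and those implied by $\lesssim$ depend only on $k$ and $A$. We write $\|f\|_q=(\mathbb E|f|^q)^{1/q}$, and $\operatorname{sd}(f)$ for the standard deviation.

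### B. First moments and effective dimension

The first moment operator of Ref. [1] gives the mean state $\bar\rho=\mathbb E[U\rho U^\dagger]$. It defines

$$
\|O\|_\gamma=(\operatorname{Tr}\bar\rho O^2)^{1/2}\le\|O\|_\infty .
$$

After identifying operators at distance zero, this is a Euclidean norm on observables.

**Definition 1 (Effective dimension).** *$D_\epsilon$ is the smallest dimension of a linear space of functions that approximates every $\mathcal L_O$ with $\|O\|_\infty\le1$ to within $\epsilon$ in $\|\cdot\|_2$.*

The trivial bound is $D_\epsilon\le4^n$.

### C. Closed and open blocks

The generators of a block $u(\theta)$ are $S_a(\theta)=iu^\dagger\partial_au$. They are Hermitian and have norm $1/2$. Given a state $\omega$, their centered versions are $T_a=S_a-\operatorname{Tr}[\omega S_a]\,I$. Let $\square$ be the box $|\theta_a-\theta_a^*|\le\sigma/A$.

**Definition 2 (Closed and open blocks).** *A block is closed if, for every $\theta\in\square$, every state $\omega$ and every index $c$, one can write*

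$$
T_c=\mu I+\sum_{a,b}m_{ab}T_aT_b,\qquad \sum_{a,b}|m_{ab}|\le A .\tag{1}
$$

*It is open if, at $\theta=\theta^*$ and for some full-rank $\omega$, some $T_c$ lies outside the complex span of $I$ and the $T_aT_b$.*

Condition (1) resembles the Lindblad-span criterion of noisy metrology [11, 12]. That span also contains the noise operators themselves, so here it would contain $T_c$ trivially. Our criterion centers the generators and omits the linear terms.

**Example 1 (Single-qubit gates).** *Write $S_a=v_a\cdot(X,Y,Z)/2$. Commutators are unaffected by centering and correspond to the cross products $v_a\times v_b$. With three independent axes, Eq. (1) therefore holds with coefficient sum at most $6/|\det(v_1,v_2,v_3)|$. The determinant is $\pm\cos\theta_2$ for $R_xR_yR_z$ and $\pm\sin\theta_2$ for $R_xR_zR_x$. If the axes lie in a plane at $\theta^*$, take $\omega=I/2$. The products then involve only $I$ and the Pauli operator normal to the plane, so the block is open.*

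**Example 2 (Trainable entanglers).** *Apply an $R_{zz}$ rotation after closed single-qubit gates on both of its qubits. Its generator is a product of two local generators. Centering the factors changes this product by local generators and a constant, which Example 1 handles. The combined block is closed, with a larger $A$.*

| Block | Center | Type |
|---|---|---|
| $R_xR_yR_z$ | $\cos\theta_2^*$ bounded away from $0$ | closed |
| $R_xR_zR_x$ | $\sin\theta_2^*$ bounded away from $0$ | closed |
| $R_{zz}$ after two of the above | any $R_{zz}$ center | closed |
| $R_xR_zR_x$ | $\theta_2^*\in\{0,\pi\}$ | open |
| $R_xR_y$, or a single rotation | any | open |

To state all upper bounds at once, set $\chi=1$ if every block is closed. Otherwise let $\chi$ be the largest value of $\sigma_l^{-2}$ among the blocks that are not closed.

## III. Analytical results

### A. First moments control a higher moment

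The bound $\|\mathcal L_O\|_2\le\|O\|_\gamma$ is immediate. Our first theorem raises the exponent while keeping the constant equal to one.

**Theorem 1.** *With $q=2+c/\chi$, every observable satisfies*

$$
\|\mathcal L_O\|_q\le\|O\|_\gamma .
$$

For closed blocks, $q$ stays away from $2$ as the widths tend to zero and the depth grows. To interpret this, apply the theorem to $I+tO$ and expand to second order in $t$. The variance of the loss is at most a fraction $1/(q-1)$ of the variance of a single measurement outcome. Thus no choice of fixed gates can read out a function of the random angles without a constant proportion of shot noise.

### B. Every pocket has a small subspace

For $0<\epsilon\le1/2$, put

$$
D=n^{C\chi\log(1/\epsilon)} .
$$

**Theorem 2.** *There is a space $\mathcal S$ of observables with $\dim\mathcal S\le D$ such that every $O$ and its orthogonal projection $O_{\mathcal S}$ satisfy*

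$$
\|\mathcal L_O-\mathcal L_{O_{\mathcal S}}\|_2\le\epsilon\|O\|_\gamma .
$$

*In particular, $D_\epsilon\le D$. If $O$ is shifted so that $\operatorname{Tr}\bar\rho O=0$, then*

$$
\epsilon^2\|O_{\mathcal S}\|_\gamma^2\le\operatorname{Var}[\mathcal L_O]\le\|O_{\mathcal S}\|_\gamma^2+\epsilon^2\|O\|_\gamma^2 .\tag{2}
$$

Take closed blocks and an inverse-polynomial $\epsilon$. By Eq. (2), a bounded observable avoids a barren plateau exactly when it has inverse-polynomial overlap with such a space, whose dimension is $n^{O(\log n)}$. This is a quasi-polynomial form of the small-subspace principle of Ref. [3]. It assumes no locality, symmetry or Clifford structure in the fixed gates.

### C. Classical surrogates

The subspaces at successive depths can be chosen consistently, and no error accumulates along the circuit.

**Theorem 3.**

*(a) There are matrices $\mathsf A_l(\theta_l)$ of trigonometric polynomials, with at most $D$ rows and columns, such that for every $O$ some vector $b_O$ satisfies*

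$$
\|\mathcal L_O-\mathsf A_1(\theta_1)\cdots\mathsf A_M(\theta_M)\,b_O\|_2\le\epsilon\|O\|_\gamma .
$$

*(b) Let $\|O\|_\infty\le1$. Given $P_\gamma$ and $D$, an algorithm outputs, with probability at least $1-\delta$, a matrix product function $\widetilde{\mathcal L}$ with $\|\mathcal L_O-\widetilde{\mathcal L}\|_2\le3\epsilon$. It uses $\operatorname{poly}(M,D,1/\epsilon,1/\delta)$ arithmetic operations and single-shot measurements of $O$. The parameters at which it measures are chosen non-adaptively.*

The algorithm needs no description of $\rho$ or the $V_l$. For polynomial-size circuits of closed blocks, its cost is polynomial at constant error and quasi-polynomial at inverse-polynomial error.

**Example 3 (Exponentially many initializations).** *Alternate $L$ layers of $R_xR_yR_z$ gates with arbitrary diagonal entanglers. Following Ref. [1], draw every angle from a Gaussian of variance $\sigma^2=1/L$ centered at $0$ or $\pi$. Take the all-zero input and $O=Z_1$, and let $\theta$ be the first non-diagonal angle on qubit 1. Then*

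$$
\mathbb E[\mathcal L_O\mid\theta]=\pm e^{-(2L-1)\sigma^2/2}\cos\theta ,
$$

*so the variance is $\Omega(L^{-2})$. All $2^{3nL}$ initializations thus avoid barren plateaus for polynomial $L$, and all have $\chi=1$. Theorems 2 and 3 continue to apply with $\chi=1$ after any change of entanglers, input or observable.*

### D. Open blocks can escape

**Theorem 4.** *Let $n$ be sufficiently large and $e^{-n^{1/10}}\le\epsilon\le1/4$.*

*(a) For every width, some circuit of closed $R_xR_yR_z$ blocks with Gaussian angles has $D_\epsilon\ge n^{c\log(1/\epsilon)}$.*

*(b) Fix any open block and its center. There are $c,\sigma_0>0$, depending also on this block, such that for $n^{-1/20}\le\sigma\le\sigma_0$ a single layer of these blocks on a suitable input has*

$$
D_\epsilon\ge n^{c\,\sigma^{-2}\log(1/\epsilon)} .
$$

Both exponents in Theorem 2 are therefore optimal. At $\sigma=n^{-1/20}$ and constant error, two-axis rotations can give dimension $\exp(\Omega(n^{1/10}))$. Adding a third axis of the same width makes the dimension polynomial.

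## IV. Discussion

For closed gates, smart initialization selects among small subspaces. The exponentially many pockets of Ref. [1] can remain inequivalent, since the subspace depends on the center, but each pocket has a classical surrogate. To leave this regime with independent angles, one must use narrow blocks that are not closed.

The results have several limits. The surrogate is accurate on average over the initialization, so training may leave its region of validity. Its construction uses quantum data, unlike the algorithm of Ref. [8]. Shared parameters are not covered. Theorem 4(b) is a worst-case statement over inputs. It does not show that the $R_xR_zR_x$ family in Theorem 3 of Ref. [1], whose blocks are open, has large dimension.

Finally, every single-qubit block is either open or closed for some $A$. A multi-qubit block could be neither, for instance if Eq. (1) fails only at singular states. For such blocks we prove only the upper bound with $\chi=\sigma^{-2}$.

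## Appendix A: Functions of one block

Let $\rho_l$ be the state after $l$ blocks, and let $\bar\rho_l=\mathbb E\rho_l$. Let $\mathcal F_l$ be the space of real trigonometric polynomials of degree at most one in each angle of block $l$. We drop $l$ when considering one block.

**Lemma 1.** *Every $f\in\mathcal F$ satisfies*

$$
\text{(i) } \|f-\mathbb Ef\|_4\lesssim\operatorname{sd}(f),\qquad
\text{(ii) } \|\partial_af\|_2\lesssim\sigma^{-1}\|f\|_2,\qquad
\text{(iii) } \operatorname{sd}(f)\lesssim\sigma\sum_a\|1_\square\,\partial_af\|_2 .
$$

*Part (ii) also holds for vector-valued $f$.*

*Proof.* For each angle use the basis

$$
b_0=1,\qquad b_1=\frac{\sin\sigma\xi}{\sigma},\qquad b_2=\frac{2(1-\cos\sigma\xi)}{\sigma^2}.
$$

At $\sigma=0$ it extends continuously to $1,\xi,\xi^2$. These functions are linearly independent on $[-1/A,1/A]$ for every $\sigma\in[0,1]$. By compactness, their Gram matrix on that interval is uniformly positive definite. Also $|b_j|\le|\xi|^j$. The coefficient vector $\hat f$ in the product basis therefore obeys

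$$
|\hat f|\lesssim\|1_\square f\|_2\le\|f\|_2\le\|f\|_4\lesssim|\hat f| .
$$

This gives (i).

Next, $\sigma\partial_\theta b_1=b_0-\sigma^2b_2/2$ and $\sigma\partial_\theta b_2=2b_1$. So the coefficient norm of $\sigma\partial_af$ is comparable to the norm of those coefficients of $f$ that involve $b_1$ or $b_2$ in angle $a$. This gives (ii) and (iii). For vector-valued functions, sum the squares over real coordinates. ∎

## Appendix B: Proof of Theorem 1

Split every block that is not closed into single rotations. It then suffices to treat closed blocks, and single rotations with $\sigma^{-2}\le\chi$. For Hermitian $B$, write $B_\theta=u^\dagger(\theta)Bu(\theta)$.

The first lemma says that conjugation by a block cannot merely rescale an operator on one of its approximate eigenvectors.

**Lemma 2.** *Let $h\in\mathcal F$ and $F\ge0$. Let $w$ be a unit vector, put $x=\langle w|F|w\rangle$, and suppose $\|Fw-xw\|\le\beta x$, where $\beta=1/(4A)$. Then $r(\theta)=(B_\theta-h(\theta)F)w$ satisfies*

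$$
x\operatorname{sd}(h)\lesssim\sqrt\chi\,\|r\|_2 .
$$

*Proof.* Put $\varphi=Fw$.

*Closed blocks.* Fix $\theta\in\square$ and center the generators in the state $w$. Write

$$
\lambda_a=\partial_ah,\qquad \lambda=\max_a|\lambda_a|,\qquad e=\|r\|+\max_a\|\partial_ar\| ,
$$

all evaluated at $\theta$. Since $\partial_aB_\theta=i[T_a,B_\theta]$, differentiating $B_\theta w=h\varphi+r$ gives

$$
B_\theta T_aw=hT_a\varphi+i\lambda_a\varphi+e_a,\qquad e_a=T_ar+i\partial_ar .\tag{B1}
$$

Here $\|T_a\|\le1$, so $\|e_a\|\le e$. Define a linear functional on operators by

$$
\ell(Q)=ih\big(\langle w|Q|\varphi\rangle-\langle\varphi|Q|w\rangle\big).
$$

It satisfies $\ell(I)=0$. Evaluate $\langle w|B_\theta T_a|w\rangle$ twice, letting $B_\theta$ act first to the right and then to the left. Comparing the results gives

$$
|\ell(T_a)-x\lambda_a|\le2e .
$$

Now do the same with $\langle w|T_aB_\theta T_b|w\rangle$, using Eq. (B1) on both sides:

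$$
h\langle w|T_aT_b|\varphi\rangle+i\lambda_b\langle T_aw|\varphi\rangle+\langle T_aw|e_b\rangle
=h\langle\varphi|T_aT_b|w\rangle-i\lambda_a\langle\varphi|T_bw\rangle+\langle e_a|T_bw\rangle .
$$

Since $T_aw\perp w$, we have $|\langle T_aw|\varphi\rangle|\le\beta x$. Hence

$$
|\ell(T_aT_b)|\le2\beta x\lambda+2e .
$$

Applying $\ell$ to Eq. (1) yields $x\lambda\le2e+A(2\beta x\lambda+2e)$, and so $x\lambda\le4(A+1)e$. Integrate over $\square$ and use Lemma 1(iii) and (ii):

$$
x\operatorname{sd}(h)\lesssim\sigma\|e\|_2\lesssim\|r\|_2 .
$$

The powers of $\sigma$ cancel in this last step.

*Single rotations.* Let $\Pi_\pm$ be the eigenprojectors of the Pauli generator. Let $h_\pm$ and $r_\pm$ be the coefficients of $e^{\pm i\theta}$ in $h$ and $r$. Then

$$
r_\pm=\Pi_\pm B\Pi_\mp w-h_\pm\varphi,\qquad \Pi_\mp r_\pm=-h_\pm\Pi_\mp\varphi .
$$

Using $|h_+|=|h_-|$ and then Lemma 1(ii) twice,

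$$
|h_+|\,\|\varphi\|\le\|r_+\|+\|r_-\|\lesssim\|r'\|_2+\|r''\|_2\lesssim\sigma^{-2}\|r\|_2 .
$$

Finally, $x\le\|\varphi\|$, and $\operatorname{sd}(h)\lesssim\sigma|h_+|$ by Lemma 1(iii). ∎

The second lemma turns information about approximate eigenvectors into an operator inequality, with no dependence on dimension.

**Lemma 3.** *Let $F,R\ge0$, $0<\beta\le1$ and $0\le\eta\le1$. Suppose that $\langle w|R|w\rangle\ge\eta^2x^2$ for every unit vector $w$ with $x=\langle w|F|w\rangle$ and $\|Fw-xw\|\le\beta x$. Then*

$$
(F^2+R)^{1/2}\ge(1+c_\beta\eta^2)F ,
$$

*where $c_\beta>0$ depends only on $\beta$.*

*Proof.* Let $G=(F^2+R)^{1/2}$. Operator monotonicity gives $G\ge F$. Both $F$ and $R$ vanish on $\ker G$, so we may assume $G>0$. Put

$$
H=R+(G-F)^2=G(G-F)+(G-F)G .
$$

Fix $\psi\ne0$. Integrating the derivative of $\langle\psi|e^{-tG}(G-F)e^{-tG}|\psi\rangle$ gives

$$
\int_0^\infty\|H^{1/2}e^{-tG}\psi\|^2dt=\langle\psi|G-F|\psi\rangle .\tag{B2}
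$$

We build approximate eigenvectors from the vectors $e^{-tG}\psi$. Set $b=\beta/4$. Let $g(y)$ be the multiple of $[2^{-y}(1-2^{-y})]^N$ for which $g(y)^2y^{-2}dy$ is a probability measure on $(0,\infty)$. The bracket has its unique maximum at $y=1$, vanishes linearly at $0$, and decays exponentially. For a large integer $N$ depending only on $\beta$, we therefore have

$$
\int_0^\infty(y-1)^2g(y)^2y^{-2}dy\le b^2/2 .
$$

Let $w_t$ be the unit vector along $g(tG)\psi$, and define

$$
\nu(dt)=\frac{\|g(tG)\psi\|^2}{t^2\langle\psi|G|\psi\rangle}\,dt .
$$

Expand $\psi$ in eigenvectors of $G$ and rescale $t$ by each eigenvalue. This shows that $\nu$ is a probability measure and that $\mathbb E_\nu\|(tG-I)w_t\|^2\le b^2/2$. Hence $\|(tG-I)w_t\|\le b$ with probability at least $1/2$.

For each such $t$ we claim

$$
t^2\langle w_t|H|w_t\rangle\ge b^2\eta^2 .\tag{B3}
$$

If $t\|(G-F)w_t\|\ge b$, this follows from $H\ge(G-F)^2$. Otherwise $\|(tF-I)w_t\|\le2b$. Then $x=\langle w_t|F|w_t\rangle$ satisfies $tx\ge1/2$, and

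$$
\|Fw_t-xw_t\|\le2b/t\le\beta x .
$$

The hypothesis gives $t^2\langle w_t|R|w_t\rangle\ge\eta^2/4$, which proves Eq. (B3).

Write $g(y)=\sum_j\alpha_je^{-s_jy}$, a finite sum with $s_j>0$, and put $C_\beta=(\sum_j|\alpha_j|s_j^{-1/2})^2$. Equation (B3), Minkowski's inequality and Eq. (B2) give

$$
\frac{b^2\eta^2}{2}\langle\psi|G|\psi\rangle\le\int_0^\infty\|H^{1/2}g(tG)\psi\|^2dt\le C_\beta\langle\psi|G-F|\psi\rangle .
$$

Since $G\ge F$, the lemma follows. ∎

**Lemma 4.** *For $q=2+c/\chi$, every $B\ge0$ and every state $\omega$,*

$$
\|\operatorname{Tr}\omega B_\theta\|_q\le\operatorname{Tr}\big[\omega\,(\mathbb EB_\theta^2)^{1/2}\big].
$$

*Proof.* By the triangle inequality we may take $\omega=|\psi\rangle\langle\psi|$. Put $h=\langle\psi|B_\theta|\psi\rangle\ge0$. The case $h=0$ is trivial, so rescale $B$ to make $\|h\|_2=1$. Define

$$
F=\mathbb E[hB_\theta]\ge0,\qquad R=\mathbb E(B_\theta-hF)^2 .
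$$

Then $\langle\psi|F|\psi\rangle=1$ and $\mathbb EB_\theta^2=F^2+R$. In the notation of Lemma 2, $\langle w|R|w\rangle=\|r\|_2^2$. So Lemma 3 applies with $\eta$ a small constant times $\operatorname{sd}(h)/\sqrt\chi$, and

$$
\langle\psi|(\mathbb EB_\theta^2)^{1/2}|\psi\rangle\ge1+c'\operatorname{Var}[h]/\chi .\tag{B4}
$$

For $2\le q\le4$ and $y\ge0$, concavity gives $y^{q/2-1}\le1+(q/2-1)(y-1)$. Multiply by $y$, set $y=h^2$ and average:

$$
\|h\|_q\le\mathbb Eh^q\le1+(q/2-1)\operatorname{Var}[h^2].
$$

By Lemma 1(i) and $\operatorname{sd}(h)\le1$,

$$
\operatorname{sd}(h^2)\le2\operatorname{sd}(h)+\|h-\mathbb Eh\|_4^2\lesssim\operatorname{sd}(h).
$$

Thus $\|h\|_q\le1+C(q-2)\operatorname{Var}[h]$. For small enough $c$, this is at most the right side of Eq. (B4). ∎

*Proof of Theorem 1.* We show by induction that $\|\operatorname{Tr}\rho_lB\|_q\le(\operatorname{Tr}\bar\rho_lB^2)^{1/2}$ for all $B\ge0$. For $l=0$ this is the Cauchy–Schwarz inequality.

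For the step, put $B'=V_l^\dagger(\mathbb EB_{\theta_l}^2)^{1/2}V_l$. Apply Lemma 4 with the earlier angles fixed, and then integrate over them:

$$
\|\operatorname{Tr}\rho_lB\|_q\le\|\operatorname{Tr}\rho_{l-1}B'\|_q\le(\operatorname{Tr}\bar\rho_{l-1}B'^2)^{1/2}=(\operatorname{Tr}\bar\rho_lB^2)^{1/2}.
$$

For general $O$, use $|\mathcal L_O|\le\mathcal L_{|O|}$. ∎

## Appendix C: Proof of Theorem 2

On $\mathcal E_l=\mathcal F_1\otimes\cdots\otimes\mathcal F_l$, with the $L^2$ inner product, define

$$
Q_l(h)=\sup_O\big(2\,\mathbb E[h\operatorname{Tr}\rho_lO]-\operatorname{Tr}\bar\rho_lO^2\big).\tag{C1}
$$

This is a quadratic form. Its nonzero eigenvalues are the squared singular values of the contraction $O\mapsto\operatorname{Tr}\rho_lO$, where $O$ has norm $(\operatorname{Tr}\bar\rho_lO^2)^{1/2}$.

**Lemma 5.** *Each $Q_l$ has at most $D$ eigenvalues greater than or equal to $\epsilon^2$.*

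*Proof.* We use the kernel of the pretty good measurement [13], and iterate hypercontractivity as is done for Markov chains [14]. Write $\rho_\theta$ for $\rho_l$ and $\bar\rho$ for its mean. Almost surely $\rho_\theta$ is supported on the support of $\bar\rho$, and we work on that support. Define

$$
K(\theta,\theta')=\operatorname{Tr}[\rho_\theta\,\bar\rho^{-1/2}\rho_{\theta'}\,\bar\rho^{-1/2}].
$$

With respect to $P_\gamma$, this is a symmetric, positive semidefinite Markov kernel of rank at most $4^n$. In particular, $\operatorname{Tr}K^2\le4^n$.

Put $\rho_h=\mathbb E[h\rho_\theta]$. Cauchy–Schwarz gives

$$
|\operatorname{Tr}\rho_hO|^2\le\|\bar\rho^{-1/4}\rho_h\bar\rho^{-1/4}\|_{\rm HS}^2\,\|\bar\rho^{1/4}O\bar\rho^{1/4}\|_{\rm HS}^2\le\langle h,Kh\rangle\operatorname{Tr}\bar\rho O^2 .
$$

Hence $Q_l(h)\le\langle h,Kh\rangle$, and it suffices to count the eigenvalues of $K$.

The map $h\mapsto B_h=\bar\rho^{-1/2}\rho_h\bar\rho^{-1/2}$ is positive and unital. Kadison's inequality gives $B_h^2\le B_{h^2}$, so $\operatorname{Tr}\bar\rho B_h^2\le\|h\|_2^2$. Since $Kh=\operatorname{Tr}\rho_\theta B_h$, Theorem 1 yields $\|Kh\|_q\le\|h\|_2$.

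For $p\ge2$, Jensen's inequality gives $|Kh|^{p/2}\le K|h|^{p/2}$, and therefore $\|Kh\|_{pq/2}\le\|h\|_p$. Thus $K^j$ is a contraction from $L^2$ to $L^s$, where $s=2(q/2)^j$. By duality it is a contraction from $L^{s'}$ to $L^2$, where $1/s+1/s'=1$.

Each row $K_\theta=K(\theta,\cdot)$ has $\|K_\theta\|_1=1$, so Hölder's inequality gives $\|K_\theta\|_{s'}\le\|K_\theta\|_2^{2/s}$. Consequently,

$$
\operatorname{Tr}K^{2j+2}=\mathbb E\|K^jK_\theta\|_2^2\le\mathbb E\|K_\theta\|_2^{4/s}\le(\operatorname{Tr}K^2)^{2/s}\le4^{2n/s}.
$$

Choose $j\lesssim\chi\log n$ with $s\ge4n$. Then $\operatorname{Tr}K^{2j+2}\le2$, so at most $2\epsilon^{-4j-4}\le D$ eigenvalues reach $\epsilon^2$. ∎

*Proof of Theorem 2.* Let $\mathcal S$ be the span of the singular vectors of $O\mapsto\mathcal L_O$ whose singular values are at least $\epsilon$. Lemma 5 bounds its dimension. The singular values lie in $[\epsilon,1]$ on $\mathcal S$ and in $[0,\epsilon)$ on $\mathcal S^\perp$. This gives the approximation bound. It also gives Eq. (2), since $\operatorname{Var}[\mathcal L_O]=\|\mathcal L_O\|_2^2$ when $\operatorname{Tr}\bar\rho O=0$. ∎

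## Appendix D: Proof of Theorem 3

### 1. Matrix product form

Truncating separately at each depth would accumulate error. We instead use maximal negative subspaces, a device from Hankel-norm approximation [15].

In Eq. (C1), substitute $O'=V_l^\dagger u_l^\dagger Ou_lV_l$ and optimize separately for each $\theta_l$. This gives

$$
Q_l(h)\le\mathbb E_{\theta_l}Q_{l-1}\big(h(\cdot,\theta_l)\big).\tag{D1}
$$

Call a subspace of $\mathcal E_l$ *negative* if the form $Q_l(h)-\epsilon^2\|h\|_2^2$ is negative definite on it. Start with $\mathcal N_0=\{0\}\subset\mathcal E_0=\mathbb R$. If $\mathcal N_{l-1}$ is negative, then so is $\mathcal N_{l-1}\otimes\mathcal F_l$, by Eq. (D1). Extend the latter to a maximal negative subspace $\mathcal N_l$.

The form is nonnegative on the complement of $\mathcal N_l$ that is orthogonal with respect to the form, since otherwise $\mathcal N_l$ could be enlarged. By Lemma 5 and the min–max principle, this complement has dimension at most $D$. The $L^2$-orthogonal complements $\mathcal G_l=\mathcal N_l^\perp$ therefore satisfy

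$$
\dim\mathcal G_l\le D,\qquad \mathcal G_l\subset\mathcal G_{l-1}\otimes\mathcal F_l .
$$

Expanding a basis of $\mathcal G_l$ in a basis of $\mathcal G_{l-1}$ defines $\mathsf A_l(\theta_l)$.

Decompose $\mathcal L_O=g+h$, with $g\in\mathcal G_M$ and $h\in\mathcal N_M$. Then

$$
\|h\|_2^2=\mathbb E[h\mathcal L_O]\le Q_M(h)^{1/2}\|O\|_\gamma\le\epsilon\|h\|_2\|O\|_\gamma .
$$

This proves (a).

### 2. Learning

We adapt the sweep of matrix product state tomography [16], in its agnostic form [17]. Put $f=\mathcal L_O$ and $\tau=\epsilon^4/(3DM^2)$, and start from $\widetilde{\mathcal G}_0=\mathbb R$.

At step $l<M$, let $\phi(x)$ be the vector of functions in an orthonormal basis of $\widetilde{\mathcal G}_{l-1}\otimes\mathcal F_l$, and let $d$ be its length. Here $x$ denotes the first $l$ blocks of angles, and $y$ will denote the rest. Define

$$
a(y)=\mathbb E_x[\phi(x)f(x,y)],\qquad \Gamma=\mathbb E_y[a(y)a(y)^T].
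$$

Bessel's inequality gives $\operatorname{Tr}\Gamma\le1$.

Draw fresh independent $x,x',y$ from the initialization. Measure $O$ once at $(x,y)$ and once at $(x',y)$, with outcomes $z,z'$. The matrix $zz'\phi(x)\phi(x')^T$ has mean $\Gamma$ and mean squared Frobenius norm at most $d^2$. Averaging $\lceil d^2M/(\tau^2\delta)\rceil$ samples and symmetrizing gives $\widehat\Gamma$ with $\|\widehat\Gamma-\Gamma\|\le\tau$, except with probability $\delta/M$.

Let $\widetilde{\mathcal G}_l$ be spanned by the eigenvectors of $\widehat\Gamma$ with eigenvalue at least $2\tau$. When the estimate succeeds, $\Gamma\ge\tau$ on this space, so its dimension is at most $1/\tau$. We abort if it is larger. Hence $d\le3^k/\tau$ throughout. On the discarded space, $\Gamma\le3\tau$.

Let $\Pi_l$ be the orthogonal projection onto $\widetilde{\mathcal G}_l\otimes\mathcal F_{l+1}\otimes\cdots\otimes\mathcal F_M$. The total truncation error is

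$$
e=f-\Pi_{M-1}f=\sum_{l=1}^{M-1}(\Pi_{l-1}-\Pi_l)f .
$$

Viewed as a matrix across cut $l$, the $l$-th term has operator norm at most $\sqrt{3\tau}$. The function $g$ from part (a) has rank at most $D$ across every cut, and $\|g\|_2\le1$. Its trace norm is thus at most $\sqrt D$, and

$$
\|e\|_2^2=\langle f-g,e\rangle+\langle g,e\rangle\le\epsilon\|e\|_2+M\sqrt{3D\tau}=\epsilon\|e\|_2+\epsilon^2 .
$$

It follows that $\|e\|_2\le2\epsilon$.

At step $M$, estimate the coefficient vector $\mathbb E[\phi f]$ of $\Pi_{M-1}f$ by averaging $z\phi$ over $\lceil dM/(\epsilon^2\delta)\rceil$ shots. The error is at most $\epsilon$, except with probability $\delta/M$. A union bound completes the estimate. Every $\phi$ is evaluated by multiplying matrices of size at most $3^k/\tau$, and the sampled parameters do not depend on earlier outcomes. This proves (b). ∎

## Appendix E: Proof of Theorem 4

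**Lemma 6.** *Take $N$ independently initialized copies of a circuit. Suppose that on one copy an operator $J$, not necessarily Hermitian, has $\|J\|_\infty\le1$ and that $g=\operatorname{Tr}\rho_\theta J$ satisfies $\mathbb E|g-\mathbb Eg|^2\ge\kappa$. If $\kappa^s\ge4\epsilon^2$, then $D_\epsilon\ge\frac12\binom Ns$.*

*Proof.* For each set $I$ of $s$ copies, let $g_I=\prod_{j\in I}g_j$ and $\tilde g_I=\prod_{j\in I}(g_j-\mathbb Eg_j)$. The real and imaginary parts of $g_I$ are losses of observables of norm at most one. So all $g_I$ lie within squared distance $2\epsilon^2$ of a complex space of dimension $D_\epsilon$.

Project onto the span of the $\tilde g_I$, which sends each $g_I$ to $\tilde g_I$. The $\tilde g_I$ are orthogonal and have squared norm at least $4\epsilon^2$. After normalization, each therefore has squared projection at least $1/2$ on one space of dimension at most $D_\epsilon$. Sum over $I$ and apply Bessel's inequality. ∎

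### 1. Closed blocks

Apply many independent Gaussian $R_xR_yR_z$ blocks, centered at zero, to each qubit of the all-zero state. Convolution powers of an absolutely continuous law on $SU(2)$ converge to the Haar measure [18], so the variance of $\langle Z\rangle$ tends to $1/3$. Apply Lemma 6 with $N=n$, $\kappa=1/4$ and $s=\lfloor\log_2(1/\epsilon)\rfloor-1$. This proves (a).

### 2. Open blocks

We first use a code to turn the block into a rotation about one axis, adapting the purification construction of Ref. [12]. We then read out the sum of many such rotations with a spin-squeezed state, as in Ref. [19].

*The code.* Multiplying by a fixed gate, assume $u(\theta^*)=I$. Put $t=\theta-\theta^*=\sigma\xi$. Take $\omega$ and $T_c$ from Definition 2, restricted to the qubits of the block.

Let $\Delta$ be the Hilbert–Schmidt component of $T_c$ orthogonal to $\operatorname{span}\{I,T_aT_b\}$. It is Hermitian, because this span is closed under adjoints. Rescale $\Delta$ so that $\omega\pm\Delta$ are states, and let $w_\pm$ purify them. The real vector $\lambda_a=\operatorname{Tr}\Delta T_a$ is nonzero.

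The vectors $(T_a\mp\lambda_a)w_\pm$ are orthogonal to $w_\pm$. For both signs, their Gram matrix is $\operatorname{Tr}[\omega T_aT_b]-\lambda_a\lambda_b$. Hence some unitary $W$ satisfies

$$
Ww_-=w_+,\qquad W(T_a+\lambda_a)w_-=(T_a-\lambda_a)w_+ .
$$

With $\mu_a=\operatorname{Tr}\omega S_a$, Taylor expansion gives, uniformly in $t$,

$$
e^{it\cdot(\mu\pm\lambda)}uw_\pm=w_\pm-i\sum_at_a(T_a\mp\lambda_a)w_\pm+O(|t|^2).
$$

After $W$ is applied to the second of these unit vectors, they differ by $O(|t|^2)$. Thus $z=\langle w_+|u^\dagger Wu|w_-\rangle$ obeys

$$
z=1+2i\,t\cdot\lambda+O(|t|^2),\qquad 1-|z|^2=O(|t|^4).\tag{E1}
$$

Encode a qubit by $|0\rangle\mapsto|0\rangle w_+$ and $|1\rangle\mapsto|1\rangle w_-$. After the block and a controlled-$W$, its coherence is multiplied by $z$. A fixed phase rotation by an angle $O(\sigma)$ makes $a=\mathbb Ez$ positive. These final gates can be absorbed into the observable. In the Heisenberg picture, the encoded qubit then evolves as

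$$
Y\mapsto(\operatorname{Re}z)Y+(\operatorname{Im}z)X .
$$

By Eq. (E1), $z-a=2i\sigma\lambda\cdot(\xi-\mathbb E\xi)+O(\sigma^2)$ in $L^4$. For small $\sigma$, it follows that

$$
v:=\operatorname{Var}[\operatorname{Im}z]=\Theta(\sigma^2),\qquad 1-a^2=v+O(\sigma^4).
$$

*The readout.* Put $b=\lceil\sigma^{-2}\rceil$ and take $m=4b^4$ encoded qubits. Prepare the uniform superposition of the symmetric states with $\sum_iY_i=2j$, for $|j|\le b$. Choose their phases so that $\sum_iX_i$ has the positive matrix elements $\sqrt{\frac m2(\frac m2+1)-j(j+1)}$ between $j$ and $j+1$. Then

$$
\langle Y_i\rangle=0,\qquad \Big\langle\Big(\sum_iY_i\Big)^2\Big\rangle\le4b^2,\qquad
\langle X_i\rangle\ge\frac{2b}{2b+1}\sqrt{1-\frac{4b^2}{m^2}}=1-O(\sigma^2).
$$

Apply one block to each encoded qubit and measure $H=\sum_iY_i/\sqrt{mv}$, with outcome $y$. Let $G=\sum_i\operatorname{Im}z_i/\sqrt{mv}$, which has mean zero and variance one. We obtain

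$$
\mathbb E[y\mid\boldsymbol\theta]=\langle X_1\rangle G,\qquad
\mathbb Ey^2\le\frac{m(1-a^2)+4b^2}{mv}=1+O(\sigma^2).
$$

Hence $\mathbb E(y-G)^2=O(\sigma^2)$.

Let $\Phi$ be the standard normal distribution function. Put $\psi=e^{2\pi i\Phi}$ and $J=\psi(H)$, so that $g=\mathbb E[\psi(y)\mid\boldsymbol\theta]$. Since $\psi$ is Lipschitz and has modulus one,

$$
1-\mathbb E|g|^2\le\mathbb E|\psi(y)-\psi(G)|^2=O(\sigma^2).
$$

The function $\psi$ has mean zero under the standard Gaussian. A standardized sum of $m$ i.i.d. variables is within Wasserstein-1 distance $\mu_3/\sqrt m$ of that Gaussian, where $\mu_3$ is the standardized third absolute moment [20]. Here $\mu_3=O(1)$, so $|\mathbb Eg|=O(\sigma)$. We may therefore take $\kappa=1-O(\sigma^2)$ in Lemma 6.

*Counting.* One copy uses $O(\sigma^{-8})=O(n^{2/5})$ qubits, so $N=\Omega(n^{3/5})$ copies fit. Take $s=\lfloor c'\sigma^{-2}\log(1/\epsilon)\rfloor$, with $c'$ small enough that $\kappa^s\ge\epsilon\ge4\epsilon^2$. For small $\sigma_0$ we have $1\le s=O(n^{1/5})$. Lemma 6 gives

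$$
D_\epsilon\ge\tfrac12(N/s)^s\ge n^{c\,\sigma^{-2}\log(1/\epsilon)} .
$$

This proves (b). ∎
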